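# Network Disconnection Games with Several Terminals: A Dichotomy for the Nucleolus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cooperative game in which every player owns a checkpoint on one arc of a network. An adversary may travel between any pair of terminals listed in a demand graph $H$, and a coalition is worth the least number of its checkpoints that she must cross. The network is either undirected, or directed with no arc entering an origin or leaving a destination. We determine the complexity of the nucleolus for every $H$. If the terminals can be colored so that the demands are exactly the pairs (origin–destination pairs, in the directed case) with different colors, then the nucleolus can be computed in polynomial time. For every other $H$, it is NP-hard to approximate one player's payoff within some absolute additive constant. In particular, two disjoint pairs are tractable in directed networks and hard in undirected networks, although in the latter case core membership reduces to two minimum cut problems.

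## 1. Introduction

Baïou and Barahona [3] introduced the Network Disconnection Game to rank the possible locations of checkpoints. The players are the arcs of a graph, an adversary wants to go from $s$ to $t$, and a coalition is worth the largest number of disjoint $st$-cuts that it contains. This number equals the least number of the coalition's checkpoints that the adversary must cross. They proved that the core is the convex hull of the shortest paths, and they computed the nucleolus in polynomial time.

Usually the adversary has several possible trips. We list them as the edges of a *demand graph* $H$, and we still value a coalition by the number of its checkpoints that she must cross. In directed networks we assume that no arc enters an origin or leaves a destination. For a single pair this loses no generality.

Call $H$ *multipartite* if the terminals can be colored so that the demands are exactly the pairs with different colors. In directed networks only origin–destination pairs are considered. We prove the following dichotomy.

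- If $H$ is multipartite, core membership and the nucleolus can be computed in polynomial time, even when $H$ is part of the input (Theorems 8, 9 and 12).
- For every other fixed $H$, it is NP-hard to approximate one component of the nucleolus within an absolute additive constant, even when the shortest trip has constant length (Theorem 17).

For demands consisting of disjoint pairs this gives:

| | one pair | two pairs | three or more pairs |
|---|---|---|---|
| directed | polynomial [3] | polynomial | NP-hard |
| undirected | polynomial [3] | NP-hard | NP-hard |

The middle column reverses the behavior of the underlying cut problem. Separating two pairs at minimum cost is polynomial in undirected graphs [13] and NP-hard in directed graphs [9].

Related work includes Path Disruption Games [2], in which coalitions have value zero or one; their least core for one pair was computed in [1]. The nucleolus of flow games with unit capacities is polynomial [5, 16, 18]. With general capacities it is NP-hard [5], but then core membership is hard too [7]. Our game has no weights, and its nucleolus can be hard when its core is easy.

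Like [6, 14, 16], we compute the nucleolus by minimizing an excess outside a linear subspace. Here finding a coalition of minimum excess is NP-hard even for multipartite $H$, so we work inside the core. The potentials of Section 3 are known as dual solutions of multiflow problems [8, 12]. The new step is to round half of the distance function in many ways, which turns the relevant cut conditions into coalitions.

Section 2 contains the definitions and two tools. Sections 3 and 4 give the algorithms for directed and undirected networks. Section 5 proves hardness, and Section 6 has some final remarks.

## 2. Preliminaries

### 2.1. The game

Let $G=(V,A)$ be a directed or undirected graph, possibly with parallel arcs, and with a set of *terminals*. We call the elements of $A$ arcs in both cases.

If $G$ is undirected, any two distinct terminals form an *admissible pair*. If $G$ is directed, the terminals are partitioned into origins, which have no entering arcs, and destinations, which have no leaving arcs. An admissible pair then consists of an origin and a destination.

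The demand graph $H$ has the terminals as nodes and some admissible pairs as edges, and it has no isolated node. It is *multipartite* if there is a coloring of the terminals such that an admissible pair is in $H$ if and only if its ends have different colors.

A *route* is a path of $G$ joining the ends of an edge of $H$. We assume that a route exists, and for $S\subseteq A$ we define
$$\mathbf v(S)=\min\{|P\cap S| : P\text{ is a route}\},\qquad k=\mathbf v(A).$$

We write $\chi^S$ for the incidence vector of $S$, and $x(S)=\sum_{a\in S}x(a)$. The *excess* of $S$ is $e(x,S)=x(S)-\mathbf v(S)$. The *core* consists of the vectors with $x(A)=k$ and no negative excess. Its vectors are nonnegative, and it contains the incidence vector of every shortest route.

The *nucleolus* [19] is the unique vector with $x(A)=k$ that lexicographically maximizes the list of excesses, sorted in nondecreasing order. It belongs to the core.

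### 2.2. Generating families

A family of affine functions *generates* a function $f$ on an affine space $\mathcal A$ if, on $\mathcal A$, $f$ is a nonnegative constant plus a finite sum of members of the family. Repetitions are allowed. The next lemma combines standard arguments; compare [15, 16].

**Lemma 1.** *Let $\mathcal A\subseteq\{x : x(A)=k\}$ be an affine space containing the core. Let $\mathcal F$ be a finite family of affine functions such that $\mathcal F$ and the excesses generate each other on $\mathcal A$. Then the core is $\{x\in\mathcal A : f(x)\ge0\ \forall f\in\mathcal F\}$.*

*Suppose also that equations for $\mathcal A$ are given, that the members of $\mathcal F$ have polynomial encoding length, and that these two problems can be solved in polynomial time:*

*(P1) Given $x\in\mathcal A$, find $f\in\mathcal F$ with $f(x)<0$, if there is one.*

*(P2) Given $x,y$ in the core, minimize $f(x)$ over the $f\in\mathcal F$ with $f(y)\ne f(x)$.*

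*Then the nucleolus can be computed in polynomial time.*

*Proof.* The first statement is immediate. For the second, recall the usual sequence of linear programs. Let $P_0$ be the core. For $x\in P_{i-1}$, let $m_i(x)$ be the least value at $x$ of an excess that is not constant on $P_{i-1}$. Let $\epsilon_i$ be the maximum of $m_i$, and $P_i$ its set of maximizers. After at most $|A|$ steps only the nucleolus remains. The numbers $\epsilon_i$ have polynomial encoding length; see the proof of Theorem 1 in [16].

An excess that is not constant on $P_{i-1}$ has a summand in $\mathcal F$ that is not constant there. This summand is no larger than the excess, since all summands are nonnegative on the core. The same holds with the roles exchanged. Hence $m_i(x)$ is the minimum of $f(x)$ over the $f\in\mathcal F$ that are not constant on $P_{i-1}$.

Given a separation algorithm for $P_{i-1}$, the ellipsoid method finds at most $|A|+1$ points $y\in P_{i-1}$ spanning its affine hull [10]. Solving (P2) for each of them gives $m_i(x)$ and a function attaining it. Thus we can compute $\epsilon_i$, and separation over $P_i$ needs at most $|A|+1$ more calls to (P2) than separation over $P_{i-1}$. Problem (P1) starts the induction. ∎

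### 2.3. Submodular minimization with a non-zero constraint

The following proof adapts the enumeration method of Nägele, Sudakov and Zenklusen [17].

**Lemma 2.** *Let $f$ be an integer valued submodular function on the subsets of $I$, and let $p(U)$ be a polynomial of degree at most two in $\chi^U$. Minimizing $f(U)$ subject to $p(U)\neq0$ reduces to $O(|I|^4)$ submodular minimizations.*

*Proof.* Number $I$ from $1$ and add $\sum_{i\in U}2^{-i}$ to $f$, so that all values are distinct. Let $U^*$ be optimal. For $X\subseteq U^*$ with $|X|\le2$, let $W_X$ minimize $f$ over the interval $[X,U^*]$.

Suppose that $W_X\ne U^*$ for every $X$. For $W\subseteq U^*$ we have
$$f(W\cap W_X)\le f(W)+f(W_X)-f(W\cup W_X)\le f(W).$$
So every intersection of one or more sets $W_X$ has value less than $f(U^*)$, and $p$ vanishes on it. A monomial of $p$ that is non-zero on $U^*$ is non-zero on some $W_X$. By inclusion–exclusion, applied to each monomial, $p(U^*)$ is an alternating sum of the values of $p$ on these intersections. This gives $p(U^*)=0$, a contradiction.

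Thus $U^*$ minimizes $f$ over some $[X,U^*]$ with $|X|\le2$. Taking complements, it also minimizes $f$ over some $[U^*,I\setminus Y]$ with $|Y|\le2$. For $U\in[X,I\setminus Y]$ we obtain
$$f(U)\ge f(U\cap U^*)+f(U\cup U^*)-f(U^*)\ge f(U^*).$$
It is therefore enough to minimize $f$ over each such interval, and to keep the best minimizer with $p\ne0$. ∎

## 3. Directed networks with multipartite demands

Let the colors be $1,\dots,r$, with $r\ge2$. Merge the origins of color $i$ into a node $s_i$ and the destinations of color $i$ into a node $t_i$, adding isolated nodes if necessary. The game does not change. The routes are now the paths from $s_i$ to $t_j$ with $i\ne j$. Let $I$ be the set of non-terminal nodes.

### 3.1. Potentials

We denote by $\mathbf 1$ the vector of ones and by $\mathbf 1_j$ the $j$th unit vector. A *potential* $\psi$ consists of an integer $\tau$, its *value*, and vectors
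$$\psi(v)=\mu(v)\mathbf 1+\lambda(v)\in\mathbb Z^r\qquad(v\in I),$$
where $\mu(v)\in\mathbb Z$, and $\lambda(v)\ge0$ has at most one non-zero component.

Color $j$ *uses* an arc if its tail is not $s_j$ and its head is not a destination other than $t_j$. For such an arc $a$, let $\Delta_j\psi(a)$ be the increase of $\psi_j$ along $a$. Here $\psi_j$ is $0$ at the origins and $\tau$ at $t_j$. Let $w_\psi(a)$ be the maximum of $\Delta_j\psi(a)$ over the colors using $a$. No color uses an arc $(s_i,t_i)$, and there we set $w_\psi=0$. For $u,v\in I$ this gives
$$
\begin{aligned}
w_\psi(u,v)&=\mu(v)-\mu(u)+\textstyle\sum_j\max\{\lambda_j(v)-\lambda_j(u),0\},\\
w_\psi(s_i,v)&=\mu(v)+\textstyle\sum_{j\ne i}\lambda_j(v),\\
w_\psi(u,t_j)&=\tau-\mu(u)-\lambda_j(u),\\
w_\psi(s_i,t_j)&=\tau\qquad(i\neq j).
\end{aligned}\tag{1}
$$
We define $\Lambda_\psi(x)=w_\psi\cdot x-\tau$.

**Lemma 3.** *For a potential $\psi$ of value $\tau$, every route $P$ has $w_\psi(P)\ge\tau$. Conversely, if $\ell\in\mathbb Z_+^A$ and $\tau$ is the least $\ell$-length of a route, then some potential of value $\tau$ has $w_\psi\le\ell$.*

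*Proof.* If $P$ ends at $t_j$, add $\Delta_j\psi$ along $P$. For the converse take
$$\psi_j(v)=\min\{\tau,\ \min_{i\ne j}\operatorname{dist}_\ell(s_i,v)\}.$$
If $s_i$ is an origin nearest to $v$, the components other than the $i$th are equal, and the $i$th is no smaller. So $\psi$ is a potential. The triangle inequality and the definition of $\tau$ give $w_\psi\le\ell$. ∎

Let $\pi=\mu^\circ\mathbf 1+\lambda^\circ$ be the potential of value $k$ constructed above for $\ell=\mathbf 1$. Let $A^*=\{a : w_\pi(a)=1\}$. Since $\chi^{A^*}\ge w_\pi$, we have $\mathbf v(A^*)=k$. Thus every core vector vanishes outside $A^*$ and satisfies $\Lambda_\pi(x)=0$.

A potential $\psi$ of value $\tau$ is a *half* if, for each color $j$, the numbers
$$0,\qquad 2\tau-k,\qquad 2\psi_j(v)-\pi_j(v)\quad(v\in I)$$
lie in an interval of length two. We call these numbers the *errors* of color $j$.

**Lemma 4.** *If $\psi$ is a half, there is a coalition $S$ with $\mathbf v(S)\ge\tau$ such that $\Lambda_\psi(x)=x(S)-\tau$ whenever $x$ vanishes outside $A^*$. In particular, $\Lambda_\psi\ge0$ on the core.*

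*Proof.* We have $|2\Delta_j\psi(a)-\Delta_j\pi(a)|\le2$ whenever $j$ uses $a$. By integrality, $w_\psi\le1$ on $A$ and $w_\psi\ge0$ on $A^*$. Take $S=\{a : w_\psi(a)=1\}$ and apply Lemma 3. ∎

### 3.2. The core

Choose a color $j$ and $\theta,\eta\in\{0,1\}$. Put $\theta_j=\theta$, and $\theta_i=0$ for $i\ne j$. Define a potential by
$$
\mu(v)=\Big\lfloor\frac{\mu^\circ(v)+\eta}2\Big\rfloor,\qquad
\lambda_i(v)=\Big\lfloor\frac{\lambda_i^\circ(v)+\theta_i}2\Big\rfloor,\qquad
\tau=\Big\lfloor\frac{k+\eta}2\Big\rfloor.\tag{2}
$$
Its errors of color $i$ lie in $[\eta+\theta_i-2,\ \eta+\theta_i]$, so it is a half.

As usual, $\delta^-(U)$ and $\delta^+(U)$ are the sets of arcs entering and leaving $U$.

**Lemma 5.** *Every core vector satisfies $\Lambda_\psi(x)=0$ for the potentials (2), and*
$$x(\delta^-(v))=x(\delta^+(v))\quad(v\in I),\qquad \sum_jx(\delta^-(t_j))=1.\tag{3}$$

*Proof.* Let $\psi$ be any half whose part $\lambda$ is as in (2). Both $\lambda_i$ and $\lambda_i^\circ-\lambda_i$ are nondecreasing functions of $\lambda_i^\circ$ that vanish at zero. Hence $\pi-\psi$ is a potential of value $k-\tau$, and (1) gives $w_\psi+w_{\pi-\psi}=w_\pi$. Its errors are the negatives of those of $\psi$, so it is a half. On the core, $\Lambda_\psi$ and $\Lambda_{\pi-\psi}$ are nonnegative and add up to $\Lambda_\pi=0$. Therefore $\Lambda_\psi=0$ on the core.

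Let $v\in I$, with $\lambda^\circ(v)=l\mathbf 1_j$. In (2) take $\theta\equiv l$ and $\eta\equiv\mu^\circ(v)\pmod 2$. Each error at $v$ is then the right end of its interval. So we still have a half after decreasing $\mu(v)$ by one. Subtracting the two equations $\Lambda=0$ gives the equation for $v$.

For the last equation take $\theta=0$ and $\eta\equiv k\pmod 2$, and decrease $\tau$ by one. ∎

For $U\subseteq I$ define
$$\sigma_j(x,U)=x\big(\delta^-(U)\setminus\delta^+(s_j)\big)-x\big(\delta^+(U)\cap\delta^-(t_j)\big).$$
We often omit the argument $x$. If $x$ vanishes outside $A^*$ and satisfies (3), the terms with $\mu$ and $\tau$ cancel in $\Lambda_\psi(x)$. So (1) gives, for every potential,
$$\Lambda_\psi=\sum_j\sum_{l\ge1}\sigma_j(\{v : \lambda_j(v)\ge l\}).\tag{4}$$

Let $L_j^l=\{v : \lambda^\circ_j(v)\ge l\}$ for $l\ge1$, and let $L_j^0=I\setminus\bigcup_{i\ne j}L_i^1$. These sets are empty for $l>k$.

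**Lemma 6.** *Let $l\ge0$ and $L_j^{l+1}\subseteq U\subseteq L_j^l$. There are a potential $\psi$ of the form (2) and a half $\psi'$ such that*
$$\Lambda_{\psi'}=\Lambda_\psi+\sigma_j(U)-\sigma_j(L_j^{l+1})$$
*for all $x$ that vanish outside $A^*$ and satisfy (3).*

*Proof.* In (2) take $\eta=0$ and $\theta\equiv l+1\pmod2$. Every $v\in U\setminus L_j^{l+1}$ has $\lambda^\circ(v)=l\mathbf 1_j$. To obtain $\psi'$, at each such node increase $\lambda_j(v)$ by one and set $\mu(v)=\lfloor(\mu^\circ(v)-1)/2\rfloor$.

The new errors are in $\{\theta-1,\theta\}$ for color $j$, and in $\{-2,-1\}$ for the other colors. So $\psi'$ is a half. The only set in (4) that changes is $\{v:\lambda_j(v)\ge(l+\theta+1)/2\}$, which goes from $L_j^{l+1}$ to $U$. ∎

Taking $U=L_j^l$ shows that $\sigma_j(L_j^l)\ge\sigma_j(L_j^{l+1})\ge\dots\ge\sigma_j(\emptyset)=0$ on the core. Applying (4) to $\pi$, we see that every core vector satisfies
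$$\sigma_j(L_j^l)=0\qquad(1\le j\le r,\ l\ge1).\tag{5}$$

Let $\mathcal A$ be the space of vectors that vanish outside $A^*$ and satisfy (3) and (5). By (4), they satisfy $x(A)=w_\pi\cdot x=k$. Let $\mathcal F$ consist of all functions $x(a)$ and $\sigma_j(U)$.

**Lemma 7.** *The family $\mathcal F$ and the excesses generate each other on $\mathcal A$.*

*Proof.* Given $S$, apply Lemma 3 to $\ell=\chi^S$. Then
$$e(x,S)=(\chi^S-w_\psi)\cdot x+\Lambda_\psi(x),$$
and by (4) this is generated by $\mathcal F$.

Conversely, $x(a)=e(x,\{a\})+\mathbf v(\{a\})$. By (4) and (5), the potentials (2) have $\Lambda_\psi=0$ on $\mathcal A$. So Lemmas 4 and 6 show that the excesses generate $\sigma_j(U)$ whenever $L_j^{l+1}\subseteq U\subseteq L_j^l$.

We treat the other sets by uncrossing. Forget the directions of the arcs, and identify $s_j$ and $t_j$ into a node $z_j$. Let $c$ be the cut function of this graph with weights $x$. By (3),
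$$2\sigma_j(U)=c(U\cup\{z_j\})-c(\{z_j\}).\tag{6}$$
The two standard identities for undirected cuts now give, for $i\ne j$,
$$\sigma_j(U)+\sigma_j(L)=\sigma_j(U\cap L)+\sigma_j(U\cup L)+x(B),\tag{7}$$
$$\sigma_j(U)+\sigma_i(L)=\sigma_j(U\setminus L)+\sigma_i(L\setminus U)+x(B').\tag{8}$$
Here $B$ consists of the arcs between $U\setminus L$ and $L\setminus U$. The set $B'$ consists of the arcs between $U\cap L$ and the complement of $U\cup L\cup\{z_i,z_j\}$.

If $U\subseteq L_j^l$, use (7) with $L=L_j^{l+1}$. Then $\sigma_j(L)=0$, and $U\cup L$ has already been treated. Downward induction on $l$ settles all $U\subseteq L_j^0$, for every $j$.

For an arbitrary $U$, use (8) with $L=L_i^1$, successively for all $i\ne j$. Each time $\sigma_i(L)=0$ and $L\setminus U\subseteq L_i^0$. At the end, what remains of $U$ lies in $L_j^0$. ∎

**Theorem 8.** *For a directed network with a multipartite demand graph, the core is the convex hull of the incidence vectors of the shortest routes. Membership can be tested in polynomial time.*

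*Proof.* By Lemmas 1 and 7, we have to check that $x\in\mathcal A$, $x\ge0$ and $\sigma_j(U)\ge0$ for all $j$ and $U$. By (6), the last condition needs one minimum cut for each color.

If $x$ is in the core and $\ell\in\mathbb Z_+^A$, Lemma 3 and (4) show that $\ell\cdot x$ is at least the least $\ell$-length of a route. By separation, $x$ dominates a convex combination of routes. Since $x(A)=k$, it equals this combination, and all the routes used are shortest. ∎

### 3.3. The nucleolus

The test above solves (P1). For (P2), let $x$ and $y$ be rational core vectors. The function $\sigma_j(x,\cdot)$ is submodular by (7), and $\sigma_j(y-x,U)$ is a polynomial of degree at most two in $\chi^U$. So we clear denominators, apply Lemma 2 to each color, and examine the functions $x(a)$ directly. Lemma 1 gives the following.

**Theorem 9.** *For directed networks with a multipartite demand graph, given as part of the input, the nucleolus can be computed in polynomial time.*

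## 4. Undirected networks with multipartite demands

Merge the terminals of color $i$ into a node $z_i$, and take as routes the paths between different nodes $z_i$. This does not change $\mathbf v$.

Let $G^*=(V^*,A^*)$ be the union of the shortest routes. If $a\notin A^*$ then $\mathbf v(A\setminus\{a\})=k$, so core vectors vanish outside $A^*$.

The *region* $R_i$ consists of the nodes of $V^*$ at distance less than $k/2$ from $z_i$, and this distance is their *level*. The regions are disjoint. If $k$ is even, the other nodes of $V^*$ are midpoints of shortest routes, and we call them *centers*. An arc of $A^*$ is of one of three kinds:

- it joins consecutive levels of one region;
- $k$ is even, and it joins the last level of a region to a center;
- $k$ is odd, and it joins the last levels of two regions.

Orient the first two kinds away from the terminals, and regard the third kind as leaving both its ends. Let $\operatorname{in}(v)$ and $\operatorname{out}(v)$ be the $x$-weights of the arcs entering and leaving $v$. We write $\delta(X)$ for the cut of $G$ defined by $X$.

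### 4.1. The core

We use the following observation repeatedly. If sets $X_i\ni z_i$ are pairwise at distance at least two, then the cuts $\delta(X_i)$ are disjoint and their union has value at least two.

**Lemma 10.** *Every core vector has $\sum_i\operatorname{out}(z_i)=2$, and $\operatorname{in}(v)=\operatorname{out}(v)$ at each non-terminal node $v$ of a region.*

*Proof.* For $0\le l<k/2$, let $B_i^l$ be the set of nodes of $R_i$ of level at most $l$, and put $y_l=\sum_ix(\delta(B_i^l))$. The observation gives $y_l\ge2$ for $l\le k/2-1$.

If $k$ is odd and $l=(k-1)/2$, the union of these cuts meets every route and has weight $y_l/2$. So $y_l\ge2$ also in this case. Now $x(A)=k$ is the sum of the $y_l$, with the last one halved if $k$ is odd. Hence every $y_l$ equals $2$.

Let $v\in R_i$ have level $l\ge1$. The observation applies to the sets $B_j^{l-1}$ after adding $v$ to $B_i^{l-1}$. It gives $\operatorname{out}(v)\ge\operatorname{in}(v)$. The sum of these inequalities over level $l$ is $y_l\ge y_{l-1}$, so all are equalities. ∎

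Let $\mathcal A$ be the space of vectors that vanish outside $A^*$ and satisfy these equations. On $\mathcal A$ we have $y_l=2$ for all $l$, and thus $x(A)=k$. For a center $c$ define
$$\rho_{c,i}(x)=x(\delta(c))-2x\big(\delta(c)\cap\delta(R_i)\big).$$
Let $\mathcal F$ consist of:

- the functions $x(a)$;
- if $k$ is even, the functions $\frac12\sum_c\rho_{c,i(c)}$, one for each assignment of colors $i(c)$ to the centers;
- if $k$ is even and $k\ge4$, the functions $\rho_{c,i}$.

**Lemma 11.** *The family $\mathcal F$ and the excesses generate each other on $\mathcal A$.*

*Proof.* Singletons give the functions $x(a)$. Given an assignment, partition $V$ so that part $i$ contains $R_i$ and the centers of color $i$. The arcs between different parts meet every route and have weight $1+\frac12\sum_c\rho_{c,i(c)}$. For even $k\ge4$, apply the observation to $X_i=R_i\cup\{c\}$ and $X_j=\{z_j\}$ for $j\ne i$. The resulting coalition has weight $2+\rho_{c,i}$. So the excesses generate $\mathcal F$.

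Conversely, let $\mathbf v(S)=\tau$. For $v\in R_i$, let $p(v)$ be the least number of arcs of $S$ on an oriented path from $z_i$ to $v$ within $R_i$. For an arc $a\in A^*$ from $u$ to $v$ define
$$
\gamma_a=p(u)+\chi^S(a)-
\begin{cases}
p(v)&\text{if $a$ is of the first kind},\\
\tau/2&\text{if $a$ is of the second kind},\\
\tau-p(v)&\text{if $a$ is of the third kind}.
\end{cases}
$$
Then $e(x,S)=\sum_a\gamma_ax(a)$ on $\mathcal A$. For the first and third kinds, $\gamma_a$ is a nonnegative integer. This settles odd $k$.

Let $c$ be a center. The coefficients of its arcs lie in $\mathbb Z+\tau/2$, and two coefficients from different regions have a nonnegative sum. Let $i(c)$ be the region of an arc with least coefficient. Let $\alpha_c$ be the least nonnegative number in $\mathbb Z+\tau/2$ such that $\gamma_a\ge-\alpha_c$ for all arcs at $c$. The arcs from the other regions have $\gamma_a\ge\alpha_c$. Hence the contribution of the arcs at $c$ is $\alpha_c\rho_{c,i(c)}$ plus a nonnegative integer combination of the $x(a)$.

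Either all $\alpha_c$ are integers, or all lie in $\frac12+\mathbb Z_+$. This settles $k\ge4$. If $k=2$, then all $\alpha_c$ equal $\frac12$ when $\tau=1$, and all equal $0$ when $\tau\in\{0,2\}$. ∎

### 4.2. The nucleolus

Only the assignments give exponentially many members of $\mathcal F$. We can minimize over them one center at a time, and this solves (P1).

For (P2), take an assignment that is cheapest at $x$. If its function has different values at $x$ and $y$, it is the best assignment. Otherwise, every assignment with $f(y)\ne f(x)$ differs from it at some center where the change alters $f(y)-f(x)$. Making only that change costs no more. So it is enough to try all single changes, and Lemma 1 applies.

**Theorem 12.** *For undirected networks with a multipartite demand graph, given as part of the input, core membership can be tested and the nucleolus can be computed in polynomial time.*

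## 5. All other demand graphs

Fix a demand graph $H$ that is not multipartite. We treat both models together. Let $J=\{1,2,3\}$ in the directed case and $J=\{1,2\}$ in the undirected case. The elements of $J$ are called *commodities*. In the undirected case, the third component of any vector below is omitted.

**Lemma 13.** *There are distinct terminals $s_j,t_j$ ($j\in J$), with numbers $K(\cdot)\in\{60,120,180\}$, such that $s_jt_j\in H$ and $K(s_j)+K(t_j)=240$. Every other edge $zz'$ of $H$ between these terminals has $K(z)+K(z')\ge300$.*

*Proof.* In the undirected case, being equal or non-adjacent in $H$ is not a transitive relation. So there are an edge $s_1t_1$ and a node $t_2$ adjacent to neither end. Let $s_2$ be a neighbor of $t_2$. Take $K(s_1)=K(t_1)=120$, $K(s_2)=180$ and $K(t_2)=60$.

In the directed case, some component of the bipartite complement of $H$ is not complete bipartite, since otherwise the components would give a coloring. So this complement has an induced path $t_2,s_1,t_3,s_2$, and $s_2t_2\in H$. Choose $t_1$ and $s_3$ with $s_1t_1,s_3t_3\in H$. The six terminals are distinct, and $s_it_j\notin H$ for $i<j$. Take $K(s_j)=60j$ and $K(t_j)=240-60j$. ∎

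The remaining terminals will be isolated in $G$.

We reduce from the three-terminal cut problem. Given a connected multigraph $(W,F)$ and $z_1,z_2,z_3\in W$, it asks for the least number $\kappa$ of edges whose removal separates these three nodes from each other.

Dahlhaus et al. [4] transform a graph with $q$ edges into an instance with $|F|=O(q)$, in which $\kappa$ is $28q$ minus the size of a maximum cut. Since Max Cut is NP-hard to approximate within some constant factor [11], there is a constant $c_0>0$ such that approximating $\kappa$ within $c_0|F|$ is NP-hard.

Put $\gamma=\kappa$ in the directed case and $\gamma=2\kappa+2$ in the undirected case. Let $M=6|F|+6$, so that $M\ge3\gamma$.

### 5.1. The network

We first build a network of *links*. A link $b=(y,y')$ has a length $\ell(b)$, a type $g\in\{0,\pm1\}^J$, and a flow $f_j(b)$ for each $j$ with $g_j\ne0$. Such a commodity $j$ *uses* $b$, forward if $g_j=1$ and backward if $g_j=-1$. Each non-terminal node $v$ has a position $\pi(v)\in\mathbb Z^J$. The nodes of $W$ have position $0$.

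A *tie* of type $g$ between $y,y'\in W$ consists of a new node $m$ at position $8g$ and two links $(y,m),(y',m)$ of type $g$ and length $8$. It is *weak* if all its flows are $1$, and *strong* if all are $M$.

- **Directed case.** Each edge of $F$ gets a weak tie of type $(1,1,1)$. The pairs $z_1z_2$, $z_2z_3$ and $z_1z_3$ get strong ties of types $(1,0,1)$, $(0,1,1)$ and $(1,1,0)$, respectively.
- **Undirected case.** Each edge of $F$ gets two weak ties, of types $(1,1)$ and $(1,-1)$. The pair $z_1z_3$ gets a strong tie of type $(1,1)$. Each of $(y,y')=(z_1,z_2)$ and $(z_2,z_3)$ gets a *one-way* tie. This has type $(1,-1)$, and all its flows are $M$, except that $f_2(y,m)=1$.

In both cases add nodes $s',u,u',t'$ at positions
$$(0,8,0),\qquad(8,8,0),\qquad(16,16,0),\qquad(24,16,0).$$
Add links $(z_1,u)$ and $(z_2,u')$ of type $(1,1,0)$, with lengths $8$ and $16$, and all flows equal to $M$. Add also four *special* links, whose flows depend on a parameter $p$:

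| link | type | length | $f_1$ | $f_2$ |
|---|---|---|---|---|
| $(s',t')$ | $(1,0,0)$ | $24$ | $p$ | |
| $(s',u)$ and $(u',t')$ | $(1,0,0)$ | $8$ | $2M-p$ | |
| $(u,u')$ | $(1,1,0)$ | $8$ | $M-p$ | $M$ |

Let $I$ be the set of nodes constructed so far, and call these links *inner*. For a map $h$ with values in $\mathbb R^J$ and a link $b=(y,y')$, write $\Delta_jh(b)=h_j(y')-h_j(y)$. Every inner link satisfies
$$g_j\Delta_j\pi(b)=\ell(b)\ \text{ if }g_j\ne0,\qquad|\Delta_j\pi(b)|\le\ell(b)-8\ \text{ if }g_j=0.\tag{9}$$

For each $v\in I$ and $j\in J$, add two *feeders* of type $\mathbf 1_j$:

- a link $(s_j,v)$ of length $K(s_j)+\pi_j(v)$, whose flow is one plus the flow of commodity $j$ leaving $v$ on inner links;
- a link $(v,t_j)$ of length $K(t_j)-\pi_j(v)$, whose flow is one plus the flow of commodity $j$ entering $v$ on inner links.

These flows are calculated for $p=M/2$. Changing $p$ only moves flow between two paths from $s'$ to $t'$, so each commodity is conserved on $I$ for every $p$. Let $N$ be the total flow leaving the nodes $s_j$. Only a bounded number of inner links have flows larger than one, so $N=O(|F|)$.

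Links that are not special are *ordinary*. Put $f(b)=\sum_jf_j(b)$. To obtain $G$, replace each ordinary link by $f(b)$ parallel paths of $\ell(b)$ arcs, and each special link by one such path. We call these paths *strands*.

Let $x_p$ give $1/N$ to each arc of an ordinary link, and $f(b)/N$ to each arc of a special link $b$. By (9), the flow of each commodity is acyclic, and the routes that follow it have length $240$. Thus, for $0<p<M$, the vector $x_p$ is a convex combination of routes of length $240$.

### 5.2. The excesses

Extend any $h:I\to\mathbb R^J$ by zero on the terminals. Define
$$w_h(b)=\max_{j:\,g_j\ne0}g_j\Delta_jh(b),\qquad
\operatorname{cost}_h(b)=\sum_{j:\,g_j\ne0}f_j(b)\big(w_h(b)-g_j\Delta_jh(b)\big).$$
A link used by only one commodity has cost zero. An *$h$-coalition* is a coalition with exactly $\ell(b)/2+w_h(b)$ arcs on each strand of each link $b$. All lengths are even and at least $8$, so $h$-coalitions exist when $h$ has entries in $\{0,\pm1\}$.

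**Lemma 14.** *If $h$ has entries in $\{0,\pm1\}$, every $h$-coalition $S$ satisfies*
$$\mathbf v(S)=120,\qquad N\,e(x_p,S)=\sum_b\operatorname{cost}_h(b).$$
*Also $k=240$, and $x_p$ is in the core for $0<p<M$.*

*Proof.* Let $\psi=\pi/2+h$ on $I$; its entries have absolute value at most $13$. By (9), a strand of an inner link $b$ has at least $|\Delta_j\psi(b)|$ arcs of $S$, for every $j$. The strands of $(s_j,v)$ and $(v,t_j)$ have $K(s_j)/2+\psi_j(v)$ and $K(t_j)/2-\psi_j(v)$ arcs of $S$.

Hence a route from $s_j$ to $t_j$ with no other terminal has at least $120$ arcs of $S$, with equality if it consists of two feeders. A strand of a feeder at a terminal $z$ has at least $K(z)/2-13\ge17$ arcs of $S$. So a route for another demand has at least $150-26$ of them, and a route through a third terminal has at least $120-26+34$. This proves $\mathbf v(S)=120$. Taking $h=0$ gives $k=240$, and the statement on the core follows.

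Finally, flow conservation gives $\sum_bf(b)\ell(b)=240N$ and $\sum_bf(b)w_h(b)=\sum_b\operatorname{cost}_h(b)$. ∎

Now let $S$ be an arbitrary coalition. For $v\in I$, let $h_j(v)$ be the least number of arcs of $S$ on a path from $s_j$ to $v$ that follows commodity $j$. We call $h$ the *distance map* of $S$.

For a strand $Q$ of a link $b$ used by $j$, define its *reduced cost* as $|S\cap Q|-g_j\Delta_jh(b)$, subtracting also $\mathbf v(S)$ if $b$ ends at $t_j$. This is a nonnegative integer. Let $r_j(b)$ be its average over the strands of $b$. Flow conservation gives, for every $p$,
$$N\,e(x_p,S)=\sum_b\sum_{j:\,g_j\ne0}f_j(b)\,r_j(b).\tag{10}$$
On an inner link we have $|S\cap Q|\ge w_h(b)$. So each ordinary link contributes at least $\operatorname{cost}_h(b)$ to (10).

For $h:I\to\mathbb Z^J$, let $C(h)$ be the total cost of the ordinary links, and put
$$\omega(h)=\Delta_2h(u,u')-\Delta_1h(u,u').$$

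**Lemma 15.** *If $\omega(h)$ is odd, then $C(h)\ge\gamma$. There is a map $h$ with entries in $\{0,1\}$, $\omega(h)=1$ and $C(h)=\gamma$.*

*Proof.* Let $\omega=\omega(h)$ be odd. We may assume $C(h)<M$, so every term of $C(h)$ with coefficient $M$ vanishes. The links $(z_1,u)$ and $(z_2,u')$ then give
$$(h_2-h_1)(z_2)-(h_2-h_1)(z_1)=\omega.\tag{11}$$

In the directed case, work modulo multiples of $(1,1,1)$. The strong ties and (11) give
$$h(z_2)-h(z_1)\equiv(0,\omega,0),\qquad h(z_3)-h(z_2)\equiv(\omega,0,0).$$
So $z_1,z_2,z_3$ lie in three different classes. At least $\kappa$ edges of $F$ join different classes, and the weak tie of each costs at least one.

In the undirected case, put $\alpha=h_1+h_2$ and $\beta=h_1-h_2$. These have the same parity at each node. The strong tie gives $\beta(z_1)=\beta(z_3)$, and by (11) $\beta(z_2)$ has the other parity.

The one-way ties force $\alpha(z_1)\le\alpha(z_2)\le\alpha(z_3)$, and together they cost $\alpha(z_3)-\alpha(z_1)$. By parity both inequalities are strict. So these ties cost at least two, and $h$ takes three different values on $z_1,z_2,z_3$. Thus at least $\kappa$ edges $yy'\in F$ have $h(y)\ne h(y')$. The two weak ties of such an edge cost at least
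$$|\alpha(y)-\alpha(y')|+|\beta(y)-\beta(y')|\ge2.$$

For the second statement, take an optimal partition of $W$. Give the values $(0,0,0)$, $(0,1,0)$ and $(1,1,0)$ to the parts of $z_1$, $z_2$ and $z_3$, respectively. Set $h(u)=h(z_1)$, $h(u')=h(z_2)$ and $h(s')=h(t')=0$. Then $\omega(h)=1$.

Give the middle node of each tie the value of one of its ends, whichever is cheaper. Strong ties cost zero, and one-way ties cost one each. An edge of $F$ inside a part costs zero. An edge between parts costs one in the directed case and two in the undirected case. ∎

### 5.3. The nucleolus

**Lemma 16.** *The nucleolus is $x_p$ for some real number $p$.*

*Proof.* We first derive equations for the core. Let $\mathcal Z$ be the space of maps $h:I\to\mathbb R^J$ such that, on each inner link $b$, the number $g_j\Delta_jh(b)$ is the same for all $j$ using $b$. It contains $\pi$ and the constant maps, and $w_h$ is linear on it.

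We claim that $\mathcal Z$ is spanned by maps with entries in $\{0,\pm1\}$. Let $h\in\mathcal Z$, and subtract the constant $h(z_1)$. Since $(W,F)$ is connected, the weak ties determine the form of $h$ on $W$. Each $h(y)$ is a multiple of $(1,1,1)$ in the directed case, and is zero in the undirected case. It follows that at each end $y$ of each inner link, $g_jh_j(y)$ is the same for all $j$ using that link. These conditions imply membership in $\mathcal Z$. They have the form $h_i(y)=\pm h_j(y)$, so their solution space has a basis with entries in $\{0,\pm1\}$. This proves the claim.

Let $x$ be in the core, and let $h\in\mathcal Z$ have entries in $\{0,\pm1\}$. The complement of an $h$-coalition $S$ is a $(-h)$-coalition. Both have value $120$, so $x(S)=120$.

Taking $h=0$ and exchanging two arcs of a strand shows that $x$ is constant on each strand. Let $\hat x(b)$ be the sum of these constants over the strands of $b$. Comparing $h$-coalitions with $0$-coalitions, and using linearity, we obtain
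$$\sum_b\hat x(b)\,w_h(b)=0\qquad\text{for all }h\in\mathcal Z.\tag{12}$$
The constant map $\mathbf 1_j$ shows that the feeders at $s_j$ and those at $t_j$ have the same total $\hat x$-weight, say $\phi_j$. With $h=\pi$ we get $240=x(A)=240\sum_j\phi_j$. So $\sum_j\phi_j=1$.

Put $x^\circ=x_{M/2}$, and let $T$ have excess zero at $x^\circ$. By (10), all its reduced costs vanish. So its distance map $h$ lies in $\mathcal Z$. Moreover, $T$ has $w_h(b)$ arcs on each strand of $b$, plus $\mathbf v(T)$ if $b$ ends at some $t_j$. By (12), $T$ has excess zero on the whole core.

Since $Nx^\circ$ is integral, every other coalition has excess at least $1/N$ at $x^\circ$. By lexicographic optimality, the same is true at the nucleolus, which we now denote by $x$. Single arcs have value zero, because there are two arc-disjoint routes. Therefore $x\ge1/N=x^\circ$ on the ordinary links.

Let $h\in\mathcal Z$ agree with $\pi$, except that $h(s')=h(u')=h(t')=\pi(u)$. Define $\ell'=\ell-w_\pi+w_h$. This is positive on the ordinary links and zero on the special links. By (12), $\sum_b\hat x(b)\ell'(b)=240$ for every core vector. Hence $x=x^\circ$ on the ordinary links.

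Finally, apply (12) to the four maps that equal $(1,1,0)$ at one of $s',u,u',t'$ and vanish elsewhere. They show that $\hat x-\hat x^\circ$ is a circulation on the four special links. Thus $x=x_p$ for some $p$. ∎

**Theorem 17.** *There is an absolute constant $\epsilon_0>0$ with the following property. For every fixed demand graph that is not multipartite, in the directed or the undirected model, it is NP-hard to approximate a given component of the nucleolus within additive error $\epsilon_0$. This holds even if $k=240$.*

*Proof.* We show that the nucleolus is $x_{p^*}$, where $p^*=(M+\gamma)/2\le2M/3$.

Let $S$ be a coalition whose excess at $x_p$ depends on $p$, and let $h$ be its distance map. By (10), $r_1(b)\ge1$ for some special link $b$. We claim that $N\,e(x_{p^*},S)\ge p^*$.

If one of $r_1(s',t')$, $r_1(s',u)$, $r_1(u',t')$ and $r_2(u,u')$ is positive, its term in (10) is at least $\min\{p^*,2M-p^*,M\}=p^*$. Otherwise $r_1(u,u')=\omega(h)\ge1$, and there are two cases.

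- If $\omega(h)$ is even, the link $(u,u')$ contributes at least $2(M-p^*)\ge p^*$.
- If $\omega(h)$ is odd, Lemma 15 shows that (10) is at least $M-p^*+\gamma=p^*$.

This proves the claim.

A single arc of $(s',t')$ has excess $p/N$ at $x_p$. For the map $h$ constructed in Lemma 15, an $h$-coalition has excess $(\gamma+M-p)/N$, by Lemma 14. If $p\ne p^*$, one of these two excesses is less than $p^*/N$. So $p^*$ is the unique maximizer of the least excess that depends on $p$. By Lemma 16, the nucleolus is $x_{p^*}$.

Each arc of $(s',t')$ therefore receives
$$\frac{M+\gamma}{2N}.$$
An approximation within $\epsilon_0$ determines $\kappa$ within $2N\epsilon_0$. Since $N=O(|F|)$, this is at most $c_0|F|$ for a small enough absolute constant $\epsilon_0$. ∎

## 6. Final remarks

**The core can be easy when the nucleolus is hard.** Consider two disjoint pairs in an undirected network with capacities $x\ge0$. By Hu's theorem [13], the largest total value of a two-commodity flow is the smaller of two minimum cut values. One cut separates $\{s_1,s_2\}$ from $\{t_1,t_2\}$, and the other separates $\{s_1,t_2\}$ from $\{t_1,s_2\}$. Both values are at least one for a core vector. Conversely, if both are at least one, then $x$ dominates a convex combination of routes. So core membership amounts to $x\ge0$, $x(A)=k$ and these two cut conditions, while Theorem 17 applies to the nucleolus.

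**The minimum excess can be hard when the nucleolus is easy.** Take a three-terminal cut instance, add an edge $z_1z_2$, and let $H$ be the triangle on $z_1,z_2,z_3$. Then $k=1$, and the least excess at the uniform allocation is $(\kappa+1)/|A|-1$. This is NP-hard to compute, although Theorem 12 gives the nucleolus.

Our algorithms use the ellipsoid method, and we do not know a combinatorial algorithm for Theorem 9. That theorem also does not cover directed networks in which routes may pass through terminals.

## References

[1] H. Aziz and T. B. Sørensen, Path coalitional games, arXiv:1103.3310, 2011.

[2] Y. Bachrach and E. Porat, Path disruption games, in Proceedings of AAMAS, 2010, pp. 1123–1130.

[3] M. Baïou and F. Barahona, Network disconnection games, IBM Research Report RC25638, 2016.

[4] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis, The complexity of multiterminal cuts, SIAM Journal on Computing, 23 (1994), pp. 864–894.

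[5] X. Deng, Q. Fang, and X. Sun, Finding nucleolus of flow game, Journal of Combinatorial Optimization, 18 (2009), pp. 64–86.

[6] D. Ebert and A. Ellerbrock, Nucleolus computation by non-zero-constrained optimization, preprint, 2026.

[7] Q. Fang, S. Zhu, M. Cai, and X. Deng, On computational complexity of membership test in flow games and linear production games, International Journal of Game Theory, 31 (2002), pp. 39–45.

[8] A. Frank, On connectivity properties of Eulerian digraphs, Annals of Discrete Mathematics, 41 (1989), pp. 179–194.

[9] N. Garg, V. V. Vazirani, and M. Yannakakis, Multiway cuts in directed and node weighted graphs, in Proceedings of ICALP, 1994, pp. 487–498.

[10] M. Grötschel, L. Lovász, and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[11] J. Håstad, Some optimal inapproximability results, Journal of the ACM, 48 (2001), pp. 798–859.

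[12] H. Hirai and S. Koichi, On duality and fractionality of multicommodity flows in directed networks, Discrete Optimization, 8 (2011), pp. 428–445.

[13] T. C. Hu, Multi-commodity network flows, Operations Research, 11 (1963), pp. 344–360.

[14] J. Könemann and J. Toth, A general framework for computing the nucleolus via dynamic programming, arXiv:2005.10853, 2020.

[15] P. Liu, H. Xiao, and Q. Fang, The core and the nucleolus of S-T transversal games, arXiv:2611.41118, 2026.

[16] T. Lu, H. Xiao, and Q. Fang, Flow games with public arcs: the least core and the nucleolus, arXiv:2606.23288, 2026.

[17] M. Nägele, B. Sudakov, and R. Zenklusen, Submodular minimization under congruency constraints, Combinatorica, 39 (2019), pp. 1351–1386.

[18] J. Potters, H. Reijnierse, and A. Biswas, The nucleolus of balanced simple flow networks, Games and Economic Behavior, 54 (2006), pp. 205–225.

[19] D. Schmeidler, The nucleolus of a characteristic function game, SIAM Journal on Applied Mathematics, 17 (1969), pp. 1163–1170.
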